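# The Worst Case of Dekker's and Brent's Zero Finders on Polynomials

Claude

*Autonomous unpublished manuscript*

Dekker's combination of the secant method and bisection can need about $2^t$ function evaluations where bisection needs $t$. We determine its worst case on real polynomials of degree at most $n$, for $n\ge3$, in exact arithmetic and with a constant tolerance. It is $(\kappa+2)t+O(n\log nt)$, where $\kappa<n-\frac12$ is an explicit function of $n$. Under the same conventions, and for $n\ge 5$, the worst case of Brent's algorithm has exact order $t\min(n,t)$, and that of algorithm M of Bus and Dekker is asymptotic to $4t$.

Key Words and Phrases: zero finding, secant method, bisection, polynomials, worst-case complexity

## 1. INTRODUCTION

Dekker's algorithm [7], called algorithm A by Bus and Dekker [6], has an exponential worst case: it may use about $2^t$ function values on a problem that bisection solves with $t$ of them [2]. Brent's modification, algorithm B [2, 3], reduces this to $O(t^2)$. The algorithms M and R of [6] reduce it to $4t$ and $5t$.

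The experiments in [6] on the monomials $x^n$ (Table III there) give a different picture. The cost of A appears to grow only linearly with $n$, and B has the lowest total. We ask what happens on the *worst* polynomial of degree $n$, with no restriction on the coefficients or on the separation of the zeros.

In Section 2 we answer this for algorithm A, including the leading constant. Two related facts were known. Near a zero of multiplicity $m\ge2$ of a fixed function, the secant method converges linearly with ratio $q$, where $q^m+q^{m-1}=1$; see Díez [8] and Tan et al. [11]. For convex monotone functions there are global bounds, due to Radzik [9] for Newton's method and to Aravkin et al. [1] for the secant method. Our inequality (2.5.2) is the secant form of Radzik's. Neither fact covers an iteration that changes sides and passes several clusters of real or complex zeros. The idea of charging steps to individual zeros is familiar from root isolation [4, 5].

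In Section 3 we treat algorithm B. Wilkins and Gu [12] constructed a function on which it takes on the order of $t^2$ steps. We find the order of its worst case for every degree $n\ge5$. In particular, degree $O(t)$ suffices for quadratic cost.

In Section 4 we show that $x^5$ asymptotically attains the bound $4t$ for algorithm M. Section 5 compares the results.

## 2. ALGORITHM A

### 2.1 Data

We are given a real polynomial $f$, points $x_0<x_1$ with $f(x_0)f(x_1)<0$, and a constant tolerance, which we take as the unit of length. Arithmetic is exact and logarithms have base 2. We write
$$F=|f|,\qquad T=x_1-x_0=2^t,\qquad t\ge2 .$$
For an algorithm X, let $W_X(n,t)$ be the largest number of function evaluations that X makes on such data with $\deg f\le n$. Implied constants are absolute unless stated otherwise.

### 2.2 Definition

The state consists of points $a,b,c$. The *bracket* has endpoints $b,c$ and length $L$, and
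$$f(b)f(c)\le0,\qquad F(b)\le F(c).$$
Initially the bracket is $[x_0,x_1]$ and $a=c$. The algorithm stops when $L\le2$.

Otherwise, let $l$ be the zero of the secant through $a$ and $b$, with $l=\infty$ if there is none. Put $b^+=b+\operatorname{sign}(c-b)$. The new iterate $x$ is

- $b^+$, if $|l-b|\le1$;
- $l$, if $l$ lies between $b^+$ and the midpoint of the bracket;
- the midpoint, in all other cases.

The point $x$ replaces the endpoint at which $f$ has the same sign. Let $y$ be the endpoint that is kept. The new state $(a,b,c)$ is $(b,x,y)$ if $F(x)\le F(y)$, and $(x,y,x)$ otherwise.

If $f(x)=0$, the algorithm as defined in [6] stops after at most one more step. In upper bounds we therefore omit at most two steps and assume that no iterate is a zero.

### 2.3 Additional Definitions and Remarks

2.3.1 The iterates are at least 1 apart. The left endpoints increase and the right endpoints decrease. We call these two sequences the *sides*.

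2.3.2 As in [6], a step is an *intrapolation* if $a=c$ and an *extrapolation* otherwise. In an intrapolation, $l$ lies ahead of $b$ (that is, towards $c$) at distance
$$p_c=\frac{L\,F(b)}{F(b)+F(c)}. \tag{2.3.1}$$
In an extrapolation, $a$ and $b$ are consecutive points of one side. If $F(a)>F(b)$, then $l$ lies ahead of $b$ at distance
$$p_a=\frac{|b-a|\,F(b)}{F(a)-F(b)}. \tag{2.3.2}$$
If $F(a)\le F(b)$, then $l$ is infinite or lies behind $a$, so the step is a bisection.

2.3.3 A step is *halving* if $x$ is the midpoint or $f(x)f(b)<0$. It then multiplies $L$ by at most $\frac12$. Every other step is *short*, and has length $\max(1,|l-b|)$. A *switch* is a step with $f(x)f(b)>0$ and $F(x)>F(c)$. A short step that is not a switch is followed by an extrapolation.

2.3.4 Consider the extrapolations in which $x$ replaces $b$. By 2.3.1, a given point lies strictly between $a$ and $x$ in at most two of them.

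2.3.5 We use the inequalities of Markov and Chebyshev [10]. If $\deg p\le k$, and $I\subset I'$ are intervals of lengths $s$ and $\ell$, then
$$\max_I|p'|\le \frac{2k^2}{s}\max_I|p|,\qquad \max_{I'}|p|\le\Big(\frac{4\ell}{s}\Big)^k\max_I|p| .$$

### 2.4 Properties

Let $n\ge3$, and let $m$ be the largest odd integer not exceeding $n$. Define $q\in(0,1)$ and $\kappa$ by
$$q^m+q^{m-1}=1,\qquad \kappa=1/\log(1/q).$$
With $v=\ln(1/q)$ we have $\kappa=m-\frac12-v^{-1}\ln\cosh(v/2)$. So $\kappa$ is smaller than $m-\frac12$, by an amount $O(1/m)$.

**2.4.1 THEOREM.** *For data as in Section 2.1 and all $n\ge3$,*
$$W_A(n,t)=(\kappa+2)\,t+O(n\log nt).$$
*The lower bound holds already for polynomials with exactly one real zero, which is simple.*

The coefficient $\kappa+2$ is approximately $4.465$ for $n=3,4$ and $6.481$ for $n=5,6$. The theorem also gives $W_A(n,t)=O(nt)$ for all $t$, because for $t<\log n$ there are at most $T+1\le n+1$ iterates.

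### 2.5 Proof of the Upper Bound

A linear function needs at most four evaluations, so let $\deg f\ge2$. Sums over $w$ run through the complex zeros of $f$, with multiplicity. We first limit the number of changes of side that make little progress.

**2.5.1 LEMMA.** *At most $4n(\log t+3)$ short intrapolations are switches of length less than $L/3$.*

PROOF. By symmetry it suffices to bound those with $b<c$ by half this number. Put $\rho=L/(x-b)>3$. By (2.3.1),
$$F(x)/F(b)>F(c)/F(b)\ge\rho-1>\sqrt\rho .$$
Discard the steps with $b-1<\operatorname{Re}w<x$ for some $w$. There are at most $2n$ of them. A zero with $\operatorname{Re}w\ge x$ has $|x-w|\le|b-w|$. So each remaining step satisfies
$$\sum_{\operatorname{Re}w\le b-1}\omega(w)\ge\frac12,\qquad
\omega(w)=\min\Big\{1,\frac{\log(|x-w|/|b-w|)}{\log\rho}\Big\}. \tag{2.5.1}$$

Fix $w$, and sum $\omega(w)$ over the steps in whose sum it appears. For such a step put $\mu=L/|b-w|$ and $\mu'=L/|x-w|$. Then $T\ge\mu\ge\mu'$ and $\rho\ge\mu'$. Moreover, $\mu'$ is at least the $\mu$ of every later such step. There are three cases.

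(a) $\mu'\ge2$. Since $\min(1,y)\le\log(1+y)$ for $y\ge0$,
$$\omega(w)\le\min\Big\{1,\frac{\log\mu}{\log\mu'}-1\Big\}\le\log\log\mu-\log\log\mu'.$$
These terms add up to at most $\log t$.

(b) $\mu\ge2>\mu'$. This happens at most once.

(c) $\mu<2$. From the first such step onwards, the distance from $w$ to the left endpoint grows by a factor of at most 3. As $\rho>3$, these terms add up to at most 1.

So each $w$ contributes at most $\log t+2$. By (2.5.1), at most $2n(\log t+2)$ steps remain after the discarding. □

The zeros of $ff'f''$ cut $[x_0,x_1]$ into at most $3n$ closed *pieces*. A short extrapolation is *regular* if $a,b,x$ lie in one piece, and *irregular* otherwise. By 2.3.4 there are at most $6n$ irregular steps.

On a piece containing a regular step, $F$ decreases in the direction of that step. Hence only one side makes regular steps there, and none of them is a switch. Also, $F$ is convex on the piece. Otherwise it would be strictly concave, and hence negative at $l$.

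Fix such a piece. Let $y_0,y_1,\dots,y_{k+1}$ be the consecutive points of the side concerned, from the point $a$ of the first regular step in the piece to the point $x$ of the last. We call this sequence a *descent*.

**2.5.2 LEMMA.** *The points $y_2,\dots,y_{k+1}$ are produced by consecutive steps of the algorithm, and $y_{j+1}$ is produced from $a=y_{j-1}$, $b=y_j$.*

PROOF. Assume that the $y_j$ increase. Let $l_j$ be the zero of the secant through $y_{j-1}$ and $y_j$. By convexity, $l_j$ is nondecreasing in $j$.

Let $2\le j\le k$, and suppose that $y_j$ has been produced as stated. Since $F$ decreases, we now have $a=y_{j-1}$ and $b=y_j$. Suppose that the next iterate $x$ replaces $c$. If $x=y_j+1$, the algorithm stops before producing $y_{k+1}$. Otherwise $x\le l_j\le l_k\le y_{k+1}$, so $y_{k+1}$ is not inside the new bracket. Both are impossible, so $x=y_{j+1}$. □

The *depth* of the descent is $\Delta=\log\big(F(y_1)/F(y_k)\big)$. If $\deg f\le m$, put $E=0$. If $\deg f=m+1$, the degree is even, so $f$ has a real zero outside $[x_0,x_1]$. In that case fix one such zero $w^*$ for all descents, and put
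$$E=\max\Big\{0,\ \log\frac{|y_1-w^*|}{|y_{k+1}-w^*|}\Big\}.$$

**2.5.3 LEMMA.** *A descent contains at most $(\kappa/m)(\Delta+E)+O(\log n)$ regular steps.*

PROOF. Let $N$ be their number. We may assume that $k\ge2$ and that the $y_j$ increase. Put
$$F_j=F(y_j),\qquad g_j=\frac{F_{j-1}-F_j}{y_j-y_{j-1}} .$$
Both sequences are positive and decreasing. If $y_{j+1}$ comes from a regular step, then $y_{j+1}-y_j\ge F_j/g_j$, and therefore
$$\frac{F_{j+1}}{F_j}+\frac{g_{j+1}}{g_j}\le1. \tag{2.5.2}$$

Let $\theta=q^{m-1}$, so that $1-\theta=q^m$, and put
$$\Phi_j=(1-\theta)\log F_j+\theta\log g_j .$$
The maximum of $r^{1-\theta}(1-r)^\theta$ on $[0,1]$ is $(1-\theta)^{1-\theta}\theta^\theta=q^{m-\theta}$. So $\Phi$ never increases, and by (2.5.2) each regular step lowers it by at least $(m-\theta)/\kappa$. Hence
$$(N-2)(m-\theta)/\kappa\le\Phi_2-\Phi_k. \tag{2.5.3}$$

Let $\ell=y_{k+1}-y_1$ and $s=y_{k+1}-y_k$. Markov's inequality on $[y_1,y_{k+1}]$ gives $g_2\le2n^2F_1/\ell$. The last step is regular, so $g_k\ge F_k/s$. Thus
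$$\Phi_2-\Phi_k\le\Delta-\theta\log(\ell/s)+\log(2n^2).$$

Now apply Chebyshev's inequality to $[y_k,y_{k+1}]\subset[y_1,y_{k+1}]$. Use the polynomial $f$ if $\deg f\le m$, and $f/(x-w^*)$ otherwise. In both cases $F_1\le2^E(4\ell/s)^mF_k$, that is,
$$\log(\ell/s)\ge(\Delta-E)/m-2 .$$
Since $\theta/m\le1-\theta/m$, we obtain
$$\Phi_2-\Phi_k\le(1-\theta/m)(\Delta+E)+\log(8n^2).$$
The lemma follows from (2.5.3) and $\kappa<m$. □

Adding the depths on each side separately would lose a factor of 2. The rule $F(b)\le F(c)$ prevents this loss.

**2.5.4 LEMMA.** *The sum of $\Delta+E$ over all descents is at most $m\,(t+\log 4n^2)$.*

PROOF. Let $\delta=1/(3n^2)$, let $\alpha$ be the leading coefficient of $f$, and put
$$G(x)=\log|\alpha|+\sum_w\log\max(|x-w|,\delta). \tag{2.5.4}$$
This function is continuous and piecewise monotone, and $G\ge\log F$.

Let $y$ be the point $y_1$ or $y_k$ of a descent. Then $F\le F(y)$ on a unit interval with endpoint $y$. Markov's inequality gives $|f^{(j)}(y)|\le(2n^2)^jF(y)$ for all $j$. So for complex $\zeta$ with $|\zeta-y|\le\delta$,
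$$|f(\zeta)-f(y)|\le(e^{2/3}-1)F(y)<F(y).$$
Hence $f$ has no zero within $\delta$ of $y$, and $G(y)=\log F(y)$.

Fix a level $r$, and consider a descent with $G(y_k)<r<G(y_1)$. At its first step the opposite endpoint $c$ satisfies
$$G(c)\ge\log F(c)\ge G(y_1)>r.$$
So the component of $\{G<r\}$ containing $y_k$ lies in the interior of the bracket of that step. By Lemma 2.5.2, different descents occupy disjoint periods of time. The point $y_k$ is not interior to any later bracket. Different descents therefore give different components.

Each such component begins with a downward crossing of the level $r$ and ends with an upward one. Integration over $r$ yields
$$\sum\Delta\le\min(V^-,V^+),$$
where $V^-$ and $V^+$ are the total decrease and the total increase of $G$ on $[x_0,x_1]$. Each zero contributes at most $\log(1+T/\delta)\le t+\log4n^2$ to either of them. This settles the case $\deg f\le m$.

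Let $\deg f=m+1$. By reflection we may assume $w^*<x_0$, so that $w^*$ contributes nothing to $V^-$. Let $z$ be a zero in the last bracket, and let $y$ be the right endpoint of that bracket. Then $y-x_0\ge1$, and $z$ contributes to $V^-$ at most
$$\log\big(1+(z-x_0)/\delta\big)\le\log(y-x_0)+\log4n^2 .$$
Only descents on the right side have $E>0$, and they do not overlap. Thus
$$\sum E\le\log\frac{x_1-w^*}{y-w^*}\le t-\log(y-x_0).$$
Adding the contributions of the other $m-1$ zeros proves the lemma. □

We can now count all steps. By Lemmas 2.5.3 and 2.5.4, there are at most $\kappa t+O(n\log n)$ short extrapolations.

Let $H$ be the number of halving steps, and let $S$ be the number of short intrapolations that are switches of length at least $L/3$. The last bracket has length at least 1, so $2^H(3/2)^S\le T$. Since $2\log(3/2)>1$, this gives $2H+S\le2t$.

Every intrapolation except the first follows a halving step or a short switch. A short extrapolation that is a switch is irregular. By Lemma 2.5.1, there are therefore at most $H+S+O(n\log t)$ intrapolations. The total number of steps is at most
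$$2H+S+\kappa t+O(n\log nt)\le(\kappa+2)t+O(n\log nt).\qquad\square$$

### 2.6 Proof of the Lower Bound

We may assume $T\ge(4mt)^3$, since otherwise $(\kappa+2)t=O(n\log nt)$. Let $z=4t$ and
$$f(x)=(x-z)(x^{m-1}+\epsilon)\quad\text{on }[-u_0,\,T-u_0],\qquad 1\le u_0\le T/8 .$$
We shall choose $u_0$ and $\epsilon>0$ so that $b$ needs about $\kappa t$ steps to reach 0. After that, $c$ will need about $2t$ steps to come near $z$.

(a) *The iteration for $\epsilon=0$.* Initially $b=-u_0$ and $c\ge7T/8$. By (2.3.1),
$$\frac{p_c}{u_0}\le\frac Tc\Big(\frac{u_0}c\Big)^{m-2}\frac{u_0+z}{c-z}\le7^{2-m}\le\frac1{m-1}.$$
Write $-u_j$ for the point $b$ after $j$ steps, and put $h_j=1-u_j/u_{j-1}$. Define
$$S_k(h)=\sum_{i=0}^{k-1}(1-h)^{-i},$$
which is at least $k$ for $0\le h<1$. For $j\ge1$ and $u_j>0$, formula (2.3.2) becomes
$$\frac{p_a}{u_j}=\frac{1+z/u_j}{S_m(h_j)+(z/u_j)S_{m-1}(h_j)}\le\frac1{m-1}. \tag{2.6.1}$$
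Also $F<F(c)$ on $[-u_0,2]$. So every step taken from a negative $b$ is short and is not a switch, and its result depends continuously on $u_0$.

(b) *The length of the approach.* Let $\psi=1/S_m$ and $h^*=1-q$. The equation for $q$ gives $\psi(h^*)=h^*$, so $h^*\le1/m$. Let $0\le h\le1/(m-1)$ and $\sigma=1-h$. Then $S_m\le4m$, and
$$\sum_{i<m}i\sigma^{-i}\le\frac{m(m-1)}2+(m-1)(S_m-m)\le\frac{m-1}{2m}S_m^2 .$$
Hence $|\psi'(h)|\le(m-1)/(2m\sigma)\le\frac23$ on this interval.

Take $u_0=T/8$, and let $J$ be the first index with $u_J<mtz$. For $1\le j<J$, the quantity (2.6.1) lies between $\psi(h_j)$ and $\psi(h_j)+1/(m^2t)$. In particular $p_a\ge1$, so this quantity equals $h_{j+1}$. Thus $u_J>0$, and
$$|h_{j+1}-h^*|\le\tfrac23|h_j-h^*|+1/(m^2t).$$
If $J\le mt$, it follows that $\sum_{j\le J}|h_j-h^*|<3$. The function $\log(1-h)$ has Lipschitz constant less than 3 on $[0,\frac12]$, so
$$\log(u_0/u_J)\le J/\kappa+9.$$
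Therefore
$$J\ge\kappa t-O(n\log nt). \tag{2.6.2}$$
This also holds if $J>mt$, because $\kappa<m$.

(c) *The choice of $u_0$.* Keep this $J$. Let $\Omega$ be the set of $u_0\in[1,T/8]$ for which $u_1,\dots,u_J$ are all positive. It is relatively open, it contains $T/8$, and it does not contain 1. Choose $u_0$ in the closure of $\Omega$ but not in $\Omega$.

Let $j\le J$ be the first index with $u_j\le0$. By continuity, $u_j=0$. If $j<J$, nearby points of $\Omega$ would give $u_{j+1}\le u_j-1<0$, which is impossible. So $j=J$: the iteration arrives exactly at 0 in step $J$.

(d) *The second stage.* Now take $\epsilon>0$ small. The first $J$ steps depend continuously on $\epsilon$. After them, $b$ and $F(b)$ are as close to 0 as we wish, while $F(a)$ is bounded away from 0. So the next step has length 1, ends in $(\frac12,\frac32)$, and increases $F$. It is followed by a bisection, which replaces $c$.

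For $\epsilon<2^{1-m}$, the function $F$ increases on $[\frac12,\frac z2]$. If $b$ lies in this interval and $c\ge z^2$, then $F(b)\le2z(z/2)^{m-1}$ and $F(c)\ge c^m/2$. Hence $F(b)<F(c)$ and
$$p_c\le cF(b)/F(c)\le z^3/c^2\le1 .$$
The steps therefore come in pairs. An intrapolation advances $b$ by 1 and increases $F$, and then a bisection replaces $c$ by a point beyond $c/2$.

There are at most $t$ pairs, so $b$ stays in $[\frac12,\frac z2]$. At least $t-2\log z-2$ pairs occur before $c<z^2$. Together with (2.6.2), this proves Theorem 2.4.1. □

## 3. ALGORITHM B

### 3.1 Definition

We use Brent's procedure *zero* [2, 3] with tolerance 1. The points $a,b,c$ are updated as in Section 2.2. The algorithm stops if $L\le2$ or $f(b)=0$. It also keeps two lengths $d$ and $e$. Both are set to the current $L$ at the start and after every step with $f(x)f(b)<0$.

If $e\ge1$ and $F(a)>F(b)$, a displacement $p$ towards $c$ is proposed. It comes from linear interpolation if $a=c$, and from inverse quadratic interpolation at $a,b,c$ otherwise. It is accepted if
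$$p<\tfrac34L-\tfrac12\quad\text{and}\quad p<\tfrac12e. \tag{3.1.1}$$
In that case the step has length $\max(1,p)$, and $(d,e)$ becomes $(p,d)$. In all other cases the step is a bisection, and $d$ and $e$ are both set to its length.

### 3.2 Additional Definitions and Remarks

Remarks 2.3.1 and 2.3.4 remain valid. We keep the terms intrapolation, extrapolation and switch.

In an intrapolation $p=p_c$. In an extrapolation, Neville's formula gives
$$p=(1-\lambda)p_a+\lambda p_c,\qquad\lambda=\frac{F(a)}{F(a)+F(c)}\le\frac12. \tag{3.2.1}$$
The inequality holds because $a$ was the point $b$ one step earlier, with the same $c$.

### 3.3 Properties

**3.3.1 THEOREM.** *There is an absolute constant $C$ such that, for data as in Section 2.1 and every integer $K\ge1$,*
$$W_B(4K+1,t)\ge\tfrac43K(t-CK).$$
*This holds already for polynomials with exactly one real zero, which is simple.*

PROOF. We make the algorithm converge in turn to $K$ almost double zeros. A second set of $K$ almost double zeros controls the values $F(c)$, so that each of these runs begins with a step of the right length.

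Let $\Lambda\ge11$ be a large constant and $C=2\Lambda$. We may assume $t\ge CK$. Then $\eta=T2^{-\Lambda K}$ is at least $2^{\Lambda K}$. In this proof, $o(1)$ denotes a quantity that tends to 0 as $\Lambda\to\infty$, uniformly in $K$ and $t$. The constants in $O(K)$ do not depend on $\Lambda$.

(a) *The polynomial.* The starting interval is $[\beta_1,\gamma_1]=[0,T]$. Put
$$L_k=\gamma_k-\beta_k,\qquad w_k=\beta_k+\eta,\qquad \beta_{k+1}=\frac{w_k+\gamma_k}2,\qquad \gamma_{k+1}=\frac{\beta_{k+1}+\gamma_k}2,$$
and $z=\beta_{K+1}$. Then $L_{k+1}=(L_k-\eta)/4$, which by induction is at least $L_k/5$ for $k\le K$. The *nodes* are
$$w_1<\dots<w_K<z<\gamma_K<\dots<\gamma_1 .$$
Both $w_k$ and $\gamma_k$ are at least $L_k/5$ from every other node.

Let $f_0(x)=(x-z)\prod_{k\le K}(x-w_k)^2(x-\gamma_k)^2$, and put
$$P_k=\tfrac12|f_0''(w_k)|,\qquad Q_k=\tfrac12|f_0''(\gamma_k)|.$$
Each of these is a product of $4K-1$ distances between nodes. The nodes with index $k$ or $k+1$ are at most $L_k$ apart, and each is at least $L_k/25$ from every other node. So any two of $P_k,Q_k,P_{k+1},Q_{k+1}$ have ratio $2^{O(K)}$.

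Define $\nu_k>0$ and $f$ by
$$\nu_k^2=\frac{L_k\,\eta\,P_k}{0.38\,Q_k},\qquad
f(x)=(x-z)\prod_{k\le K}\big((x-w_k)^2+1\big)\big((x-\gamma_k)^2+\nu_k^2\big).$$
Then
$$\nu_k=T2^{-\Lambda K/2+O(K)}=\eta\,2^{\Lambda K/2+O(K)}.$$
Put $D=2000$. Comparing $f$ with $f_0$ factor by factor gives
$$\begin{aligned}
F(x)&=(1+o(1))\,P_k\big((x-w_k)^2+1\big)&&\text{if }|x-w_k|\le2\eta,\\
F(x)&=(1+o(1))\,Q_k\nu_k^2&&\text{if }|x-\gamma_k|\le D .
\end{aligned}\tag{3.3.1}$$
In particular, $F=o(1)\,Q_k\nu_k^2$ within $2\eta$ of $w_k$ or $w_{k+1}$.

We say that *stage $k$ begins* when
$$a=c,\qquad d=e=L,\qquad |b-\beta_k|\le D,\qquad |c-\gamma_k|\le D.$$
Stage 1 begins at the start.

(b) *The run towards $w_k$.* Let $u_j$ be the value of $w_k-b$ after $j$ steps of stage $k$, and put $h_j=1-u_j/u_{j-1}$. We have $u_0=(1+o(1))\eta$. By (2.3.1) and (3.3.1), the first proposal is $(0.38+o(1))\eta$, and it is accepted.

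Suppose that the first $j$ proposals were accepted, that $h_1,\dots,h_j\in[0.36,0.40]$, and that $u_j\ge1000$. No sign change or switch has occurred. By (3.3.1), the ratio $F(a)/F(b)$ equals $(1-h_j)^{-2}$ up to a relative error $2\cdot10^{-6}$. By (2.3.2), $p_a/u_j$ is therefore within $10^{-4}$ of
$$\frac{1-h_j}{2-h_j}\in[0.375,\,0.391].$$
Also $p_c\le u_j$ and $\lambda=o(1)$. So (3.2.1) gives $p/u_j\in[0.36,0.40]$, and in particular $p>1$.

This proposal passes (3.1.1). The first test holds because $p=o(1)L$. For $j=1$, the length $e$ is still that of the bracket at the beginning of the stage. For $j\ge2$ we have $e=h_{j-1}u_{j-2}$, and so
$$p/e\le0.40\cdot0.64^2/0.36<\tfrac12 .$$

The run thus continues until $u_j<1000$. Since $u_j\ge0.6^ju_0$ and $\log(5/3)<\frac34$, this takes at least $\frac43(\log\eta-11)$ steps.

(c) *The passage to stage $k+1$, for $k<K$.* At the end of the run, $d<667$ and $e<1112$. By (3.1.1), the proposals accepted before the next bisection add up to less than $d+e$. At most two of them are lengthened to 1, since $e<1$ forces a bisection. So $b$ stays within $D$ of $w_k$, there is no sign change or switch, and a bisection eventually occurs.

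Its result $x$ is within $D$ of $\beta_{k+1}$. Thus $f(x)<0$ and $F(x)=(1+o(1))P_{k+1}\eta^2$, which lies strictly between $F(b)$ and $F(c)$. In the new state $F(a)<F(b)$, so a second bisection follows.

The second bisection lands within $D$ of $\gamma_{k+1}$. There $f$ is positive and larger than $F(b)$, so stage $k+1$ begins.

The $K$ stages together take at least $\frac43K(t-\Lambda K-11)\ge\frac43K(t-CK)$ steps. □

**3.3.2 THEOREM.** *For data as in Section 2.1 and all $n\ge5$,*
$$W_B(n,t)=\Theta\big(t\min(n,t)\big).$$

PROOF. The lower bound is trivial for $t<2C$. Otherwise apply Theorem 3.3.1 with
$$K=\min\{\lfloor(n-1)/4\rfloor,\ \lfloor t/(2C)\rfloor\}.$$
Brent [2] proved that $O(t^2)$ evaluations suffice for every function. It remains to prove the bound $O(nt)$.

Call a step *idle* if its proposal is accepted, $x$ replaces $b$, and
$$|x-b|<L/4,\qquad \tfrac23<F(x)/F(b)<\tfrac32 .$$
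A step that is not idle is of one of two kinds.

(a) It multiplies $L$ by at most $\frac34$. There are $O(t)$ such steps.

(b) It replaces $b$ and changes $\log F$ by at least $\log\frac32$. In at most $2n$ of these steps, $b$ or $x$ is at distance less than $\frac12$ from a zero of $f$. In the others, $\log F$ agrees at both points with the function (2.5.4), taken with $\delta=\frac12$. That function has total variation at most $2n\log(1+2T)$, and the intervals from $b$ to $x$ do not overlap. So there are $O(nt)$ such steps.

An idle intrapolation has $F(c)>3F(b)$ by (2.3.1), so it is not a switch. If an idle extrapolation is a switch, then $F(b)$ is smaller than both $F(a)$ and $F(x)$. Then $f'$ vanishes between $a$ and $x$, and by 2.3.4 this happens at most $2n$ times.

Finally, suppose that three consecutive steps are idle and that none is a switch. The second and third are extrapolations with $F(b)>\frac23F(a)$. For each of them, (3.2.1) and (2.3.2) give
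$$p\ge p_a/2>|b-a| .$$
So the three proposals increase. But (3.1.1) requires the third to be less than half the first, a contradiction.

Every three consecutive steps therefore include one of the $O(nt)$ steps already counted. □

## 4. ALGORITHM M

### 4.1 Definition

We need only the following part of the definition in [6, Section 3.1]. At the start, and after each step that at least halves the bracket, M begins a cycle:

1. two steps with linear interpolation;
2. one step using the zero $r$ of a linear fractional function that interpolates $f$ at three points;
3. a bisection.

If the first two steps are short and are not switches, the three points are the last three values of $b$. A proposed point between $b$ and the midpoint is treated as in Section 2.2, and $a,b,c$ are updated in the same way.

### 4.2 Properties

**4.2.1 THEOREM.** *For data as in Section 2.1 and $n\ge5$, we have $W_M(n,t)/t\to4$ as $t\to\infty$. The limit is attained by $f(x)=x^5$ on suitable intervals.*

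PROOF. The upper bound $4t$ is [6, Theorem 3.3.1].

Let $f=x^5$, and let a cycle begin with $a=c$ and $b=-u$, where $u\to\infty$ and $u/L\to0$. The first step has length $o(u)$. The second therefore approaches a Newton step, and it ends at $-(\frac45+o(1))u$.

Call the three values of $b$ so far $y_0,y_1,y_2$, and put $g=1/f$. The interpolation conditions say that the second divided difference of $(x-r)g(x)$ at these points vanishes. Hence
$$r=y_2+\frac{g[y_0,y_1]}{g[y_0,y_1,y_2]}=-(\rho+o(1))u,\qquad\rho=\frac{3284}{5385}>\frac12 .$$
None of these three steps halves the bracket. The fourth is a bisection, which replaces $c$ and restores $a=c$.

So for each small $\epsilon>0$ there is an $\eta>0$ with the following property. If $1/\eta\le u\le\eta L$, then the cycle takes four steps, multiplies $u$ by a factor in $[\rho-\epsilon,\rho+\epsilon]$, and multiplies $L$ by at least $\frac12-\epsilon$.

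Start with $u=\eta^{-1}(\rho-\epsilon)^{-K}$ and $L=T$. As long as the property applies, the first $K$ cycles begin with
$$u\ge1/\eta,\qquad u/L\le\eta^{-1}2^{-t}(2+O(\epsilon))^K,$$
where the second inequality uses $\rho>\frac12$. For large $t$ we can choose $K\ge(1-O(\epsilon))t$ so that the last bound is at most $\eta$. Then at least $4K$ steps are made. □

## 5. CONCLUSIONS

In exact arithmetic and with a constant tolerance, algorithm A needs only $O(nt)$ evaluations on polynomials of degree $n$. Its worst case has two parts: $\kappa t$ steps to approach a cluster of zeros, and $2t$ steps to bring in the other end of the bracket.

For $5\le n\le t$, Brent's safeguard improves this worst case by at most a constant factor. If first $t$ and then $n$ tends to infinity, the factor is at most 3. The exact leading constant for algorithm B remains open.

The safeguard of Bus and Dekker gives a bound that does not depend on the degree. For large $t$, its advantage appears at low degrees. Algorithm A exceeds the bound $4t$ of algorithm M on some cubics, and algorithm B exceeds the bound $5t$ of algorithm R on some polynomials of degree 17.
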